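# Strong uniform laws of large numbers for sample means and bootstrap means of negatively dependent data

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines which function classes obey a strong uniform law of large numbers along every negatively dependent real sequence with a given marginal distribution. Recent uniform laws for randomly weighted sums allow negatively orthant dependent (NOD) weights but require i.i.d. data, although the scalar law behind them allows NOD data as well. We show that the requirement cannot simply be dropped: along a negatively associated sequence, the strong law can fail for the indicator of a single open set. Under a mild integrability condition, we give a necessary and sufficient criterion of Dini type. It is the same for negative association, NOD, and pairwise negative quadrant dependence, and for bounded classes it also governs bootstrap means. We further characterize the weak uniform law and find the exact Hölder exponent needed for a Marcinkiewicz–Zygmund law. The main tool is a Gaussian vector that remains negatively associated under every independent random monotone distortion of size $1/(6\sqrt n)$.

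## 1 Introduction

Uniform laws of large numbers are a standard route to the consistency of estimators and of their bootstrap counterparts (Efron, 1979; Giné and Zinn, 1990). Spencer and Miller (2022) proved strong uniform laws for randomly weighted sums $\sum_j W_{nj}H(\theta,X_j)$, where $H$ is continuous in $\theta$ and measurable in $x$. They treat the $m$-out-of-$n$ bootstrap and general NOD weights.

Their results for NOD weights rest on a scalar strong law of Chen et al. (2019), in which both the weights and the data may be NOD. In the uniform laws, however, the data are i.i.d. It is natural to ask which uniform laws survive when the data are negatively dependent too. The difficulty is that negative dependence is preserved by monotone maps, and $x\mapsto H(\theta,x)$ need not be monotone.

Existing results do not decide this even for one bounded function. Etemadi (1981) proved the strong law for pairwise independent data, and it applies to every integrable function of the data. Matuła (1992) extended it to pairwise negatively quadrant dependent data. This covers differences of integrable monotone functions and, by sandwiching, Riemann integrable functions.

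For classes of functions, Talagrand (1987) characterized the uniform law in the i.i.d. case, and Sangaré et al. (2019) give sufficient conditions under several kinds of dependence. The bracketing theorem of Blum (1955) and DeHardt (1971) applies to dependent data once the strong law is known for the endpoints of the brackets. Similarly, Adams and Nobel (2010) and van Handel (2013) obtain uniform laws for stationary data, and the latter also for random measures that converge almost surely on each measurable set. For negatively dependent data, this setwise convergence turns out to fail.

In this article, we give a necessary and sufficient condition for the strong uniform law with negatively dependent real data. The class must be bracketed by step functions of mesh $2^{-k}$, up to a common remainder whose integral is summable in $k$. To our knowledge, both the criterion and the failure of the strong law are new even for a single function. They have analogues in the theory of uniform distribution: the characterization of Riemann integrability by de Bruijn and Post (1968), and Marstrand's (1970) counterexample to Khinchin's conjecture.

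Section 2 states the main results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Main results

Theorem 1 characterizes the strong uniform law, and Corollary 1 extends it to bootstrap means. Theorem 2 characterizes the weak uniform law, and Theorem 3 concerns rates. We use three notions of negative dependence (Lehmann, 1966; Joag-Dev and Proschan, 1983).

**Definition 1.** Real random variables $X_1,\dots,X_n$ are *negatively associated (NA)* if
$$\operatorname{Cov}\big(F_1(X_j:j\in J_1),\,F_2(X_j:j\in J_2)\big)\le 0$$
for all disjoint $J_1,J_2$ and all bounded, Borel, coordinatewise nondecreasing $F_1,F_2$. They are *NOD* if, for all $x_1,\dots,x_n$,
$$\mathbb P(X_j\le x_j\ \forall j)\le\prod_j\mathbb P(X_j\le x_j),\qquad \mathbb P(X_j> x_j\ \forall j)\le\prod_j\mathbb P(X_j> x_j).$$
They are *pairwise negatively quadrant dependent (NQD)* if every pair is NOD. A sequence has one of these properties if all its finite subcollections do.

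NA implies NOD, which implies pairwise NQD. A union of independent NA collections is NA (Joag-Dev and Proschan, 1983).

Throughout, $P$ is the uniform distribution on $(0,1)$, and a *data sequence* is a sequence $X_1,X_2,\dots$ in which each term has law $P$. We write
$$\nu f=\int f\,d\nu,\qquad \|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu f|,\qquad P_n=\frac1n\sum_{j=1}^n\delta_{X_j}.$$

Uniform marginals involve no loss of generality. Suppose the data have law $\mu$ on $\mathbb R$, with quantile function $\mu^{-1}$. Put $U_j=\mu(-\infty,X_j)+V_j\,\mu\{X_j\}$, where the $V_j$ are i.i.d. uniform and independent of the data. Then $U_j$ is uniform and $X_j=\mu^{-1}(U_j)$ a.s. Conditioning on $(V_j)$ shows that $(U_j)$ inherits each property in Definition 1 from $(X_j)$, and the converse holds by monotonicity. Thus the results apply to the class $\{f\circ\mu^{-1}\}$.

**Condition 1.** $\mathcal F$ is a countable class of Borel functions on $(0,1)$ whose envelope $M=\sup_{f\in\mathcal F}|f|$ is finite and satisfies $PM<\infty$.

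**Condition 2.** $\displaystyle\int_0^1M(x)\log\frac1{x(1-x)}\,dx<\infty$.

The classes of Spencer and Miller (2022) reduce to countable ones by restricting $\theta$ to a countable dense set. Given Condition 1, Condition 2 holds if $M$ is bounded near $0$ and $1$. By Young's inequality it also holds if $P(M\log^+M)<\infty$, and in particular if $PM^\beta<\infty$ for some $\beta>1$.

The *cells of level $k$* are the intervals $((i-1)2^{-k},i2^{-k}]\cap(0,1)$ for $1\le i\le 2^k$. Let $\mathcal S_k$ be the set of real functions that are constant on each of them.

**Definition 2.** A Borel function $R:(0,1)\to[0,\infty)$ is a *$(k,\varepsilon)$-remainder* for $\mathcal F$ if for every $f\in\mathcal F$ there are $g,h\in\mathcal S_k$ with
$$g-R\le f\le h+R\qquad\text{and}\qquad P(h-g)\le\varepsilon .$$
Let $b_k(\varepsilon)$ be the infimum of $PR$ over all such $R$.

The step functions may depend on $f$, but $R$ may not. With $R=0$, this is Darboux's test for Riemann integrability. Note that $b_k(\varepsilon)\le PM$ and that $b_k(\varepsilon)$ is nonincreasing in $k$ and in $\varepsilon$.

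**Theorem 1.** *Assume Conditions 1 and 2. The following are equivalent.*

*(a) $\|P_n-P\|_{\mathcal F}\to0$ a.s. for every pairwise NQD data sequence.*

*(b) $\|P_n-P\|_{\mathcal F}\to0$ a.s. for every NA data sequence.*

*(c) $\sum_{k=1}^\infty b_k(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*If they hold, then $P(M\log^+M)<\infty$. If they fail, then some NA data sequence has $\limsup_n\|P_n-P\|_{\mathcal F}>0$ with probability one.*

Since NOD lies between the other two notions, (c) is also the criterion for NOD data. Condition 2 cannot be removed from the theorem: by Matuła (1992), an integrable monotone function satisfies (a) even if $P(M\log^+M)=\infty$.

For randomly weighted sums, write $P_n^W=n^{-1}\sum_{j=1}^nW_{nj}\delta_{X_j}$.

**Condition 3.** The array $(W_{nj})$ is independent of the data. For each $n$, the weights $W_{n1},\dots,W_{nn}$ are nonnegative and NOD with mean one. For some $q>2$ and $\eta>0$,
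$$\sum_{j=1}^n\mathbb EW_{nj}^q+\Big(\sum_{j=1}^n\mathbb EW_{nj}^2\Big)^{q/2}=O(n^{q-1-\eta}).$$

**Corollary 1.** *Assume Conditions 1 and 3, with $M$ bounded. Then (a), (b) and (c) of Theorem 1 remain equivalent when $P_n$ is replaced by $P_n^W$.*

For the weak law, summability is replaced by convergence to zero.

**Theorem 2.** *Assume Condition 1. The following are equivalent.*

*(a) $\|P_n-P\|_{\mathcal F}\to0$ in probability for every pairwise NQD data sequence.*

*(b) $\|P_n-P\|_{\mathcal F}\to0$ in probability for every NA data sequence.*

*(c) $b_k(\varepsilon)\to0$ as $k\to\infty$, for every $\varepsilon>0$.*

*(d) For every $\varepsilon>0$, $\mathcal F$ is covered by finitely many brackets $\{f:l\le f\le u\}$ with $l,u$ integrable and $P(u-l)\le\varepsilon$.*

Spencer and Miller (2022) also obtain Marcinkiewicz–Zygmund laws, with normalization $n^{1/p}$ for $p\in(1,2)$. For i.i.d. data these require no smoothness in $x$. Our last theorem shows how much smoothness negatively dependent data require. Let $\mathcal H_a$ be the set of functions on $(0,1)$ with $|f(x)-f(y)|\le|x-y|^a$ for all $x,y$.

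**Theorem 3.** *Let $a\in(0,1)$. For every NOD data sequence,*
$$\|P_n-P\|_{\mathcal H_a}=O\big((n^{-1}\log n)^{a/2}\big)\quad\text{a.s.}$$
*On the other hand, there are $f\in\mathcal H_a$ and an NA data sequence with*
$$\limsup_{n\to\infty} n^{a/2}|P_nf-Pf|>0\quad\text{a.s.}$$
*Consequently, for $p\in(1,2)$, the law $n^{-1/p}\sum_{j\le n}(f(X_j)-Pf)\to0$ a.s. holds for all $f\in\mathcal H_a$ and all NOD data sequences if and only if $a>2-2/p$. In that case it holds uniformly in $f$.*

## 3 Examples of function classes and resampling schemes

**Classes that obey the strong law.** If $\mathcal F$ is uniformly Riemann integrable, then $b_k(\varepsilon)=0$ for large $k$. The criterion also admits rougher classes. Let $f_k$ be the function obtained by averaging $f$ over each cell of level $k$. Taking $g=h=f_k$ shows that (c) of Theorem 1 holds whenever
$$\sum_kP\Big(\sup_{f\in\mathcal F}|f-f_k|\Big)<\infty .$$
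For one function, $P|f-f_k|\le2\omega_1(f,2^{-k})$, where $\omega_1$ is the $L^1$ modulus of continuity. Hence the Dini condition $\int_0^1\omega_1(f,t)\,t^{-1}dt<\infty$ implies (c).

**An open set that does not.** Writing $\{\cdot\}$ for the fractional part, let
$$A_r=\big\{x\in(0,1):0<\{2^{2^r}x\}<2^{-r}\big\},\qquad A=\bigcup_{r\ge3}A_r .$$
Then $A$ is open and $P(A)\le1/4$. The set $A_r$ occupies the fraction $2^{-r}$ of every cell of level $2^r$.

Let $R$ be a $(2^r,1/4)$-remainder for $\{\mathbf 1_A\}$ with $PR\le1/4$. The upper step function satisfies $Ph\le P(A)+PR+1/4\le3/4$, so
$$PR\ge P\big(\mathbf 1_{A_r}(1-h)\big)=2^{-r}(1-Ph)\ge2^{-r-2}.$$
Thus $b_{2^r}(1/4)\ge2^{-r-2}$, and $\sum_kb_k(1/4)=\infty$ by monotonicity. For some NA data sequence, therefore, $P_n(A)$ almost surely fails to converge to $P(A)$.

Approximating $A$ by finite unions of the $A_r$ gives $\omega_1(\mathbf 1_A,t)=O(1/\log(1/t))$, so this set only just misses the Dini condition. The data sequence cannot be stationary, since the ergodic theorem and Theorem 2 would then give convergence.

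**Pointwise laws without a uniform law.** Let $C_r$ be the complement of $\bigcup_{3\le l<r}A_l$, and let $B_r=A_r\cap C_r$. Put $H(1/r,\cdot)=\mathbf 1_{B_r}$ for $r\ge3$ and $H(0,\cdot)=0$. The sets $B_r$ are disjoint. Hence they form a Vapnik–Chervonenkis class, and $H$ is continuous in its parameter, which ranges over a compact set. Each $B_r$ is a finite union of intervals, so each obeys the strong law for all pairwise NQD data.

Up to finitely many points, $C_r$ is a union of cells of level $2^r$. Let $R$ be a $(2^r,1/8)$-remainder with $PR\le1/8$, and let $h$ be the upper step function for $\mathbf 1_{B_r}$. Since $h\ge-R$, we have $Ph^+\le P(B_r)+1/8+2PR\le1/2$. Therefore
$$PR\ge2^{-r}P\big(\mathbf 1_{C_r}(1-h)\big)\ge2^{-r-2},$$
and the strong uniform law fails for some NA data sequence.

**An integrable singularity.** The function $|x-\frac12|^{-1}(\log|x-\frac12|)^{-2}$, set to zero at $\frac12$, satisfies Conditions 1 and 2 but has $P(M\log^+M)=\infty$. Its strong law fails for some NA data sequence, although it is smooth away from one point.

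**Resampling schemes.** The moment bound in Condition 3 holds if $\sum_j\mathbb EW_{nj}^q=O(n)$ for some $q>2$. After scaling to mean one, this covers the standard bootstrap, the Bayesian bootstrap, and the delete-$d$ jackknife with $d\le n/2$. These weights are NOD (Spencer and Miller, 2022, Section 3).

For the $m$-out-of-$n$ bootstrap, $W_{nj}$ is $n/m_n$ times a multinomial count. The left side in Condition 3 is then $O(n^q\min\{m_n,n\}^{-q/2})$ for every $q>2$. So Condition 3 holds whenever $m_n\ge n^c$ for some $c>0$ and all large $n$. By Corollary 1, the two bounded counterexamples above apply to all of these schemes.

## 4 Proofs

We begin with the construction of NA vectors. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Lemma 1.** *Let $(\xi_1,\xi_2)$ be standard bivariate normal with correlation $-1/2$. Let $(A_1,A_2)$ be independent of $(\xi_1,\xi_2)$, with each $A_i$ confined to an interval of length $d=1/\sqrt6$. Then the pair $(\xi_1+A_1,\xi_2+A_2)$ is NQD.*

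*Proof.* Fix $y$ and let $p(x)=\mathbb P(\xi_2+A_2>y\mid\xi_1+A_1=x)$. It suffices to show that $p$ is nonincreasing, since a nonincreasing and a nondecreasing function of $\xi_1+A_1$ have nonpositive covariance.

Let $\mathbb E_x$ denote expectation under the law of $(A_1,A_2)$ reweighted proportionally to $\varphi(x-A_1)$. Then
$$p(x)=\mathbb E_x\Phi(V),\qquad V=\frac{A_1+2A_2-x-2y}{\sqrt3},$$
and differentiation gives
$$p'(x)=\operatorname{Cov}_x\big(A_1,\Phi(V)\big)-\frac1{\sqrt3}\,\mathbb E_x\varphi(V).\tag{1}$$

The variable $V$ lies in a closed interval $K$ of length $\ell=\sqrt3\,d=1/\sqrt2$. Let $v_*$ be an endpoint of $K$ farthest from zero. For $v\in K$,
$$|\Phi(v)-\Phi(v_*)|\le\ell e^{\ell^2/2}\varphi(v).$$
Indeed, if $0\notin K$, then $\varphi\le\varphi(v)$ between $v$ and $v_*$. If $0\in K$, then $|v|\le\ell$, so $\varphi(0)\le e^{\ell^2/2}\varphi(v)$. Since $|A_1-\mathbb E_xA_1|\le d$,
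$$\operatorname{Cov}_x\big(A_1,\Phi(V)\big)\le d\,\mathbb E_x|\Phi(V)-\Phi(v_*)|\le\frac{e^{1/4}}{2\sqrt3}\,\mathbb E_x\varphi(V).$$
As $e^{1/4}<2$, Equation 1 gives $p'(x)\le0$. ∎

Gaussian vectors with nonpositive correlations are NA (Joag-Dev and Proschan, 1983). The next lemma shows that correlations of order $-1/n$ can absorb a small random distortion shared by all coordinates, whatever its law.

**Lemma 2.** *Let $(Z_1,\dots,Z_n)$ be centered Gaussian with unit variances and all correlations equal to $-1/(3n)$. Let $\omega$ be an independent random element, and let $\psi_\omega(z)$ be jointly measurable and nondecreasing in $z$, with*
$$|\psi_\omega(z)-z|\le\delta:=\frac1{6\sqrt n}\quad\text{for all }\omega\text{ and }z.$$
*Then $\psi_\omega(Z_1),\dots,\psi_\omega(Z_n)$ are NA.*

The order of $\delta$ is optimal, since a common shift by $\pm n^{-1/2}$ with a fair random sign makes the covariances positive.

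*Proof.* Fix $J_1,J_2,F_1,F_2$ as in Definition 1, and put $s=\sqrt{2/(3n)}$. Take $(\xi_1,\xi_2)$ as in Lemma 1. For $i=1,2$, let $Y_i\in\mathbb R^{J_i}$ be centered Gaussian with covariance
$$\Big(1+\frac1{3n}\Big)\mathrm{Id}-\frac1n\mathbf 1\mathbf 1^{\mathsf T},$$
which is positive definite because $|J_i|\le n$. Take $Y_1$, $Y_2$, $(\xi_1,\xi_2)$ and $\omega$ independent. Comparing covariances shows that $(Z_{J_1},Z_{J_2})$ has the law of $(Y_1+s\xi_1\mathbf 1,\,Y_2+s\xi_2\mathbf 1)$.

Applying $\psi_\omega$ coordinatewise and averaging over $Y_i$ only, define
$$u_{i,\omega}(t)=\mathbb E_{Y_i}F_i\big(\psi_\omega(Y_i+st\mathbf 1)\big).$$
Since $Y_1$ and $Y_2$ are independent,
$$\operatorname{Cov}\big(F_1(\psi_\omega(Z_{J_1})),F_2(\psi_\omega(Z_{J_2}))\big)=\operatorname{Cov}\big(u_{1,\omega}(\xi_1),u_{2,\omega}(\xi_2)\big).\tag{2}$$

Each $u_{i,\omega}$ is nondecreasing. For all $\omega,\omega'$ we have $\psi_\omega(z)\le z+\delta\le\psi_{\omega'}(z+2\delta)$. As $2\delta=sd$, it follows that
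$$u_{i,\omega}(t)\le u_{i,\omega'}(t+d).\tag{3}$$
Fix levels $v_1,v_2$ and let $\tau_i(\omega)=\inf\{t:u_{i,\omega}(t)>v_i\}$. Up to a null set,
$$E_i:=\{u_{i,\omega}(\xi_i)>v_i\}=\{\xi_i-\tau_i(\omega)>0\}.$$
By Equation 3, $\tau_i$ is identically $+\infty$, identically $-\infty$, or confined to an interval of length $d$. In the first two cases $E_i$ has probability zero or one. If both $\tau_i$ are finite, Lemma 1 applies with $A_i=-\tau_i(\omega)$. In all cases, $\operatorname{Cov}(\mathbf 1_{E_1},\mathbf 1_{E_2})\le0$. Integrating over $v_1$ and $v_2$ shows that the covariance in Equation 2 is nonpositive. ∎

It follows that mass can be rearranged arbitrarily inside cells of length about $n^{-1/2}$, away from the endpoints.

**Lemma 3.** *Partition $(0,1)$ into $N$ dyadic cells of equal length. Let $w<1/2$ be a multiple of $1/N$, and let $n\in\mathbb N$ satisfy $8\sqrt n\le wN$. Let $Q_\omega$ be a random probability measure on $(0,1)$ with $\mathbb EQ_\omega=P$. Suppose every $Q_\omega$ gives mass $1/N$ to each cell and coincides with $P$ on all Borel subsets of $(0,w]\cup(1-w,1)$.*

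*Then there are NA variables $X_1,\dots,X_n$, each with law $P$, such that given $\omega$ each $X_j$ has law $Q_\omega$ and, for every bounded Borel $f$,*
$$\operatorname{Var}(P_nf\mid\omega)\le\frac4{3n}\,Q_\omega f^2.\tag{4}$$

*Proof.* Take $Z$ as in Lemma 2 and set $X_j=Q_\omega^{-1}(\Phi(Z_j))$, where $Q_\omega^{-1}$ is the quantile function. The conditional and unconditional laws are then as stated.

If $u\le w$ or $u>1-w$, then $Q_\omega^{-1}(u)=u$. Otherwise $u$ and $Q_\omega^{-1}(u)$ lie in the closure of the same cell, inside $[w,1-w]$. By concavity of $\varphi\circ\Phi^{-1}$, the derivative of $\Phi^{-1}$ on this interval is at most $\sqrt{\pi/2}/w\le4/(3w)$. Hence $\psi_\omega=\Phi^{-1}\circ Q_\omega^{-1}\circ\Phi$ moves each point by at most $4/(3wN)\le1/(6\sqrt n)$. By Lemma 2, the variables $X_j=\Phi(\psi_\omega(Z_j))$ are NA.

For square integrable $u$ and $i\ne j$, the Hermite expansion gives $|\operatorname{Cov}(u(Z_i),u(Z_j))|\le\operatorname{Var}(u(Z_1))/(3n)$ (Gebelein, 1941). Summing over $i$ and $j$ yields Equation 4. ∎

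To choose the rearrangement, we use the duality theorem of Kellerer (1984).

**Lemma 4.** *Let $\mu_1,\dots,\mu_N$ be Borel probability measures on Polish spaces, and let $c\ge0$ be a bounded Borel function on their product. Then*
$$\sup_\gamma\int c\,d\gamma=\inf\sum_{i=1}^N\mu_i\chi_i .$$
*The supremum is over all couplings $\gamma$ of $\mu_1,\dots,\mu_N$. The infimum is over bounded Borel $\chi_i\ge0$ with $c(x_1,\dots,x_N)\le\sum_i\chi_i(x_i)$ everywhere.*

*Proof.* See Kellerer (1984, Lemma 1.8(a) and Corollary 2.18), restated by Beiglböck et al. (2009, Section 2). The $\chi_i$ may be taken nonnegative by moving constants between them, because $\sum_i\inf\chi_i\ge0$. ∎

From now on we assume $PM\le1$ and $\mathcal F=-\mathcal F$. Rescaling the class and adjoining $-\mathcal F$ do not affect any of the assertions. For $k\ge5$, let $O_k=(0,2^{3-k}]\cup(1-2^{3-k},1)$.

The next lemma says that at each scale, either there is a small remainder or some NA sample has an appreciable chance of a large error. The idea of moving the mass of each cell to a selected point comes from the study of uniformity classes; see van Handel (2013, Section 4.1), who credits Stute. Here the points must be randomized so that the marginal distribution is preserved.

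**Lemma 5.** *Assume Condition 1 and fix $\varepsilon\in(0,1]$. There are numbers $\rho_k\ge0$ such that, for all large $k$,*
$$b_{4k}(2\varepsilon)\le\rho_k+2^{-k}+2P(M\mathbf 1_{O_k})+2P\big(M\mathbf 1\{M>2^{5k}\}\big),\tag{5}$$
$$P\big(M\mathbf 1\{10\cdot2^{4k}<M\le2^{5k}\}\big)\le2\rho_k+2^{1-k}+P(M\mathbf 1_{O_k}),\tag{6}$$
*and some NA vector of length $n=2^{6k}$ with marginals $P$ satisfies*
$$\mathbb P\big(\|P_n-P\|_{\mathcal F}\ge\varepsilon/2\big)\ge\rho_k/16.\tag{7}$$

*Proof.* Put $N=2^{4k}$, $T=2^{5k}$, $n=2^{6k}$ and $w=2^{3-k}$, so that $8\sqrt n=wN$. Let $I_1,\dots,I_N$ be the cells of level $4k$, and let $\mu_i$ be uniform on $I_i$. Write $\bar f$ for the step function equal to $\mu_if$ on $I_i$. Then $|\bar f|\le\bar M\le N$ for $f\in\mathcal F$.

Let $G=\{M\le T\}\setminus O_k$. For $\mathbf x\in I_1\times\dots\times I_N$, define
$$D_f(\mathbf x)=\frac1N\sum_{i=1}^N\mathbf 1_G(x_i)\big(f(x_i)-\bar f(x_i)\big)^+,\qquad c(\mathbf x)=\Big(\sup_{f\in\mathcal F}D_f(\mathbf x)-\varepsilon\Big)^+ .$$
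The function $c$ is bounded and Borel. Let $\rho_k=\sup_\gamma\int c\,d\gamma$, the supremum being over couplings of the $\mu_i$. Every coupling satisfies
$$\int\sup_fD_f\,d\gamma\le P(M+\bar M)\le2,\tag{8}$$
so $\rho_k\le2$.

*Step 1: the remainder.* Choose $\chi_i$ in Lemma 4 within $2^{-k}$ of the infimum, and let $\chi=N\chi_i$ on $I_i$. Then $P\chi\le\rho_k+2^{-k}\le3$, and for all $f$ and $\mathbf x$,
$$D_f(\mathbf x)-\frac1N\sum_i\chi(x_i)\le\varepsilon .$$
Let $s_f$ be the step function whose value on $I_i$ is $\sup_{I_i}\big(\mathbf 1_G(f-\bar f)^+-\chi\big)$. Maximizing over each $x_i$ separately gives $Ps_f\le\varepsilon$. Moreover,
$$f\le\bar f+s_f+R,\qquad R:=\chi+(M+\bar M)\mathbf 1_{G^c}.\tag{9}$$
Applying this to $f$ and $-f$ shows that $R$ is a $(4k,2\varepsilon)$-remainder, with $h=\bar f+s_f$ and $g=\bar f-s_{-f}$. The set $O_k$ is a union of cells, and $\bar M\le M$ on $\{M>T\}$. Integrating $R$ therefore gives Equation 5.

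Since $s_f\ge-\chi$, we have $Ps_f^+\le\varepsilon+P\chi\le4$, and so $s_f\le4N$. By Equation 9, $M\le5N+\chi$ on $G$. Hence $M\le2\chi$ on $G\cap\{M>10N\}$, which gives Equation 6.

*Step 2: the random measure.* Choose $\gamma$ with $\int c\,d\gamma\ge\rho_k/2$, and enumerate $\mathcal F$. When $c(\mathbf x)>0$, we have $\sup_fD_f(\mathbf x)=c(\mathbf x)+\varepsilon$. So there is a first $f=f_{\mathbf x}$ for which
$$D(\mathbf x):=D_f(\mathbf x)>\max\{c(\mathbf x),\varepsilon\}.$$
Let $S(\mathbf x)=\{i:x_i\in G,\ f(x_i)>\bar f(x_i)\}$, and define
$$Q_{\mathbf x}=P+\frac{\varepsilon}{N D(\mathbf x)}\sum_{i\in S(\mathbf x)}(\delta_{x_i}-\mu_i).$$
Since $\varepsilon<D(\mathbf x)$, this is a probability measure. It gives mass $1/N$ to each cell and coincides with $P$ on $O_k$. For $f=f_{\mathbf x}$,
$$Q_{\mathbf x}f=Pf+\varepsilon,\qquad Q_{\mathbf x}|f|\le1+\frac{\varepsilon}{D(\mathbf x)}\big(D(\mathbf x)+1\big)\le3.\tag{10}$$
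The second bound uses $|f(x_i)|\le(f-\bar f)(x_i)+|\bar f(x_i)|$ for $i\in S(\mathbf x)$.

Let $\lambda(d\mathbf x)=\frac14D(\mathbf x)\gamma(d\mathbf x)$ on $\{c>0\}$. By the choice of $\gamma$ and Equation 8, its total mass $\Lambda$ lies in $[\rho_k/8,\,1/2]$. As measures,
$$\int Q_{\mathbf x}\,\lambda(d\mathbf x)\le\Lambda P+\frac\varepsilon4\int\frac1N\sum_{i=1}^N\delta_{x_i}\,\gamma(d\mathbf x)=\Big(\Lambda+\frac\varepsilon4\Big)P\le P .$$
Thus $Q_*=(1-\Lambda)^{-1}\big(P-\int Q_{\mathbf x}\,\lambda(d\mathbf x)\big)$ is a probability measure. It too gives mass $1/N$ to each cell and coincides with $P$ on $O_k$. Let $\omega$ have law $\lambda+(1-\Lambda)\delta_*$. Then $\mathbb EQ_\omega=P$, and Lemma 3 supplies an NA vector of length $n$.

*Step 3: the sample mean.* Condition on $\omega=\mathbf x$ and split $f=f_{\mathbf x}$ as $f\mathbf 1\{M\le T\}+f\mathbf 1\{M>T\}$. By Equation 10, the first part has second moment at most $3T$ under $Q_{\mathbf x}$. On $\{M>T\}$ we have $Q_{\mathbf x}\le P$, because the added atoms lie in $G$. Equation 4 now gives
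$$\mathbb E\big(|P_nf-Q_{\mathbf x}f|\bigm|\omega=\mathbf x\big)\le2\sqrt{T/n}+2P\big(M\mathbf 1\{M>T\}\big).$$
The right side does not depend on $\mathbf x$ and is at most $\varepsilon/4$ for large $k$. By Markov's inequality and Equation 10, $P_nf-Pf\ge\varepsilon/2$ with conditional probability at least $1/2$. Since $\Lambda\ge\rho_k/8$, Equation 7 follows. ∎

For sufficiency we need two elementary estimates. Let $\kappa_n=\sup_x|P_n(0,x]-x|$. For a finite measure $\nu$, let $e_k(\nu)=\max_I|2^k\nu(I)-1|$, where $I$ ranges over the cells of level $k$.

**Lemma 6.** *(i) For every pairwise NQD data sequence, $n^{1/8}\kappa_n\to0$ a.s.*

*(ii) Let $R$ be a $(k,\varepsilon)$-remainder with $\varepsilon\le1$ and $PR\le1$. Then the step functions in Definition 2 satisfy $P|g|\le7$ and $P|h|\le7$. For every finitely supported finite measure $\nu\geq 0$,*
$$\|\nu-P\|_{\mathcal F}\le\varepsilon+PR+\nu R+7e_k(\nu).\tag{11}$$

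*Proof.* (i) Pairwise NQD gives $\operatorname{Var}(P_n(0,x])\le1/(4n)$. For $n=r^3$, using monotonicity and a grid of mesh $1/r$,
$$\mathbb E\kappa_n^2\le\frac2{r^2}+\frac{2r}{4n}\le\frac3{r^2}.$$
Hence $\sum_r\mathbb E(r^{3/4}\kappa_{r^3}^2)<\infty$, which proves the claim along cubes. For $r^3\le n<(r+1)^3$ we have $\kappa_n\le\kappa_{r^3}+(n-r^3)/n$, and the last term is $O(n^{-1/3})$.

(ii) We have $Ph\le Pg+\varepsilon\le Pf+PR+\varepsilon\le3$ and $Ph^-\le PM+PR\le2$. So $P|h|=Ph+2Ph^-\le7$, and
$$\nu f\le\nu h+\nu R\le Ph+7e_k(\nu)+\nu R\le Pf+\varepsilon+PR+\nu R+7e_k(\nu).$$
The same argument applies to $-f$, with $-g$ in place of $h$. ∎

**Proof of Theorem 1.** Clearly (a) implies (b).

Assume (c). Fix $\varepsilon\in(0,1]$ and choose $(k,\varepsilon)$-remainders $R_k$ with $\sum_kPR_k<\infty$. Define $k=k(n)$ by $2^{8k}\le n<2^{8k+8}$. By Lemma 6(i),
$$e_k(P_n)\le2^{k+1}\kappa_n\le2n^{1/8}\kappa_n\to0\quad\text{a.s.}$$
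Since $R_k\ge0$, we have $P_nR_k\le2^8P_{2^{8k+8}}R_k$. The right side tends to zero a.s., because its expectations are summable in $k$. Equation 11 gives $\limsup_n\|P_n-P\|_{\mathcal F}\le\varepsilon$ a.s. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (a).

Next, fix $\varepsilon\in(0,1]$ and concatenate the vectors of Lemma 5, taken independently for all large $k$. This gives an NA data sequence. Let $P^{(k)}$ be the empirical measure of block $k$, and let $t_k$ be the index at which the block ends. Since $t_k$ is at most twice the length of the block,
$$\|P^{(k)}-P\|_{\mathcal F}\le2\|P_{t_k}-P\|_{\mathcal F}+\|P_{t_{k-1}}-P\|_{\mathcal F}.\tag{12}$$
If $\sum_k\rho_k=\infty$, then Equation 7 and the second Borel–Cantelli lemma yield
$$\limsup_{n\to\infty}\|P_n-P\|_{\mathcal F}\ge\varepsilon/6\quad\text{a.s.}\tag{13}$$

Suppose instead that $\sum_k\rho_k<\infty$ for every $\varepsilon\in(0,1]$, as must be the case under (b). Condition 2 gives $\sum_kP(M\mathbf 1_{O_k})<\infty$. The number of $k$ with $10\cdot2^{4k}<m\le2^{5k}$ is $\frac1{20}\log_2m+O(1)$ as $m\to\infty$. Summing Equation 6 therefore shows that $P(M\log^+M)<\infty$.

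It follows that $\sum_kP(M\mathbf 1\{M>2^{5k}\})<\infty$, so Equation 5 gives $\sum_kb_{4k}(2\varepsilon)<\infty$. By monotonicity, (c) holds. The same argument shows that if (c) fails, then $\sum_k\rho_k=\infty$ for some $\varepsilon$, and Equation 13 gives the last assertion. ∎

**Proof of Corollary 1.** Rescale so that $M\le1$. Asadian et al. (2006, Corollary 2.2) show that centered NOD variables $Y_j$ satisfy
$$\mathbb E\Big|\sum_jY_j\Big|^q\le C_q\Big(\sum_j\mathbb E|Y_j|^q+\Big(\sum_j\mathbb EY_j^2\Big)^{q/2}\Big).$$
Apply this, conditionally on the data, to $Y_j=(W_{nj}-1)u(X_j)$. Uniformly over Borel $u$ with $0\le u\le2$, we obtain
$$\mathbb E|P_n^Wu-P_nu|^q\le Cn^{-1-\eta}.\tag{14}$$

Assume (c). If $R$ is a $(k,\varepsilon)$-remainder, then $\min\{R,2\}$ is a $(k,\varepsilon+2PR)$-remainder, with step functions $\min\{g,1\}$ and $\max\{h,-1\}$. So for each $\varepsilon\in(0,1]$ and all large $k$, we can choose $(k,\varepsilon)$-remainders $R_k\le2$ with summable integrals.

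Fix an integer $L\ge8$ with $(q+1)/L<\eta$, and define $k=k(n)$ by $2^{Lk}\le n<2^{L(k+1)}$. As in the proof of Theorem 1, $e_k(P_n)\to0$ and $P_nR_k\to0$ a.s. By Equation 14, $P_n^WR_k-P_nR_k\to0$ a.s. Also,
$$\mathbb E\max_I\big|2^k\big(P_n^W(I)-P_n(I)\big)\big|^q\le C2^{k(q+1)}n^{-1-\eta},$$
which is summable in $n$. Hence $e_k(P_n^W)\to0$ a.s., and Equation 11 proves the weighted law for all pairwise NQD data.

Conversely, suppose the weighted law holds for a given data sequence $X$. The weights have mean one, and $\|P_n^W-P\|_{\mathcal F}\le1+P_n^W1$. By Jensen's inequality,
$$\|P_n-P\|_{\mathcal F}\le\mathbb E\big(\min\{\|P_n^W-P\|_{\mathcal F},2\}\bigm|X\big)+\mathbb E|P_n^W1-1|.$$
The right side tends to zero a.s., by conditional dominated convergence and Equation 14. Thus the weighted form of (b) implies the unweighted form, and hence (c). ∎

**Proof of Theorem 2.** Again (a) implies (b). Under (b), Equations 7 and 12 force $\rho_k\to0$ for each $\varepsilon\in(0,1]$. Equation 5 and dominated convergence then give (c).

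Under (c), choose $(k,\varepsilon)$-remainders with $PR_k\to0$, and take $k(n)$ as in the proof of Theorem 1. Since $\mathbb EP_nR_k=PR_k$, Lemma 6 gives (a).

To see that (c) implies (d), take a $(k,\varepsilon)$-remainder with $PR\le\varepsilon\le1$. By Lemma 6(ii), the step functions $g$ and $h$ are bounded by $7\cdot2^k$. Round $g$ down and $h$ up to multiples of $\varepsilon$. This leaves finitely many brackets $[g-R,h+R]$, each of size at most $5\varepsilon$.

Conversely, let brackets $[l_i,u_i]$, $i\le m$, of size at most $\varepsilon$ cover $\mathcal F$. With bars denoting averages over the cells of level $k$, the function $\sum_{i\le m}(|l_i-\bar l_i|+|u_i-\bar u_i|)$ is a $(k,\varepsilon)$-remainder. Its integral tends to zero by martingale convergence, which proves (c). ∎

**Proof of Theorem 3.** Let the data be NOD and let $t>0$. Expanding the product gives
$$\mathbb E\prod_{j=1}^n\big(1+(e^t-1)\mathbf 1\{X_j\le x\}\big)\le\big(1+(e^t-1)x\big)^n,$$
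and likewise for the events $\{X_j>x\}$. Hoeffding's bound $\mathbb P(|P_n(0,x]-x|>y)\le2e^{-2ny^2}$ therefore holds as in the independent case. A union bound over a grid of mesh $1/n$ and the Borel–Cantelli lemma give $\kappa_n=O(\sqrt{n^{-1}\log n})$ a.s.

The quantile function of $P_n$ satisfies $|P_n^{-1}(u)-u|\le\kappa_n$. So for every $f\in\mathcal H_a$,
$$|P_nf-Pf|\le\int_0^1\big|f(P_n^{-1}(u))-f(u)\big|\,du\le\kappa_n^a ,$$
which proves the upper bound.

For the lower bound, take the Weierstrass function $f(x)=\sum_{l\ge1}2^{-al}\cos(2\pi2^lx)$, a positive multiple of which lies in $\mathcal H_a$. For $k\ge5$, let $\omega$ be a fair random sign, and let $Q_\omega$ have density
$$1+\omega\cos(2\pi2^kx)\,\mathbf 1\{1/4<x\le3/4\}.$$
Lemma 3 applies with $N=2^k$, $w=1/4$ and $n=4^{k-5}$. The cosines in the series are orthogonal on $(1/4,3/4]$, so $Q_\omega f-Pf=\omega2^{-ak}/4$. By Equation 4 and Chebyshev's inequality, the resulting block satisfies
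$$\mathbb P\big(|P^{(k)}f-Pf|<2^{-ak}/8\big)=O\big(4^{-(1-a)k}\big).$$
These probabilities are summable. Concatenate independent blocks to obtain an NA data sequence. Equation 12 holds for it with $\mathcal F=\{f\}$, and $t_k$ is of order $4^k$. Hence $\limsup_nn^{a/2}|P_nf-Pf|>0$ a.s. The last assertion follows by comparing $a/2$ with $1-1/p$. ∎
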